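# ALPHABETIC VARIANCE AS A CONSTRAINT ON MULTI-ROOTED FEATURE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A derivation step in the formalism of Wintner and Francez ([20]) unifies two elements into each other, each in its own context. The elements become alphabetic variants, but their nodes are not identified. We ask what happens when this operation is applied along a connected network of multi-rooted feature structures (MRSs) that may contain cycles, for example between two elements of one MRS.

We describe the most general result by attaching cosets of a free group to the nodes of the ordinary unifier. We then classify the networks. If there is at most one cycle, it is decidable in polynomial time whether the operation terminates, whether it makes two given paths reentrant, and whether the required variances can hold in an MRS (which is finite and has distinct roots). For every fixed network with two or more independent cycles, and with at least two features, all three problems are undecidable, and the existence of an acyclic MRS solution is EXPTIME-complete. In particular, it is undecidable whether an MRS subsumes an MRS whose first three elements are alphabetic variants.

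## 1 Introduction

Linguistic formalisms based on typed feature structures distinguish two ways in which values can be the same ([5, 16]). They can be one node, or they can be copies of each other. The first is expressed by reentrancy. The second has a simple form in the theory of [20]: the $i$-th element of a multi-rooted structure $A$ induces an abstract feature structure $A^i$, and $A^i=A^j$ says that two elements are alphabetic variants. The roots of an MRS are distinct, so a coordination rule "$X$ and $X\Rightarrow X$" cannot use one node for its three occurrences of $X$. It can, however, be stated with two such equations.

The derivation step of [20] solves one equation between two disjoint structures, by a pair of unifications in context. In [21] derivations are defined directly by equations between sub-structures. In this paper we consider arbitrary systems of equations between elements, and determine when they can be solved effectively.

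The closest earlier work concerns *subsumption* constraints. Their satisfiability is undecidable for finite feature algebras ([7]) and for first-order terms, where the problem is called semi-unification ([12, 8]). One inequality between terms can be decided in polynomial time ([10, 15]), and systems of inequalities without cyclic dependencies are EXPTIME-complete ([13]). An equation is a pair of opposite subsumption constraints, but these lower bounds do not carry over: if nodes may be identified freely, equations are satisfiable exactly when ordinary unification succeeds. What is difficult is to find which nodes can be kept apart. As far as we know, this question has not been studied.

Section 2 defines systems of equations and their shapes. Section 3 constructs the least solution and derives the algorithms. Section 4 proves the lower bounds and applies them to parsing. Three examples are given in the appendix. Our results are:

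- A description of the least solution of every solvable system, and polynomial algorithms for connected shapes with at most one cycle;
- Undecidability of termination, reentrancy and solvability by an MRS for every other connected shape, given two features;
- EXPTIME-completeness of solvability by an acyclic MRS under the same assumptions;
- A grammar with two rules, two equations, and no unit or empty rules, whose language is not recursive.

## 2 Theory of Variance Equations

### 2.1 Graphs and Multi-rooted Structures

Fix a finite set FEATS of features and a finite lattice TYPES of types, with least element $\bot$ and an inconsistent greatest element $\top\neq\bot$. Appropriateness does not enter the definition of unification in [20], and we ignore it.

A **graph** is a possibly infinite set of nodes, where each node $q$ has a type $\theta(q)\ne\top$ and at most one successor $q\cdot f$ for each feature $f$. The notation $q\cdot\pi$ extends this to paths. We write $X|q$ for the part of $X$ reachable from $q$. A **morphism** $h$ satisfies $\theta(q)\sqsubseteq\theta(h(q))$, and $h(q\cdot f)=h(q)\cdot f$ whenever $q\cdot f$ is defined. An **isomorphism** is a bijective morphism whose inverse is a morphism. Groups act on the left, so for an action by automorphisms $(wq)\cdot\pi=w(q\cdot\pi)$.

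An **abstract multi-rooted structure** (AMRS) is given by a set of indexed paths $(i,\pi)$, their types, and a reentrancy relation $\approx$ ([20]). Equivalently, it is a graph, taken up to isomorphism, with a finite list of roots $\bar q_1,\bar q_2,\ldots$ from which all nodes are reachable. An AMRS may be infinite and its roots may coincide. An **MRS** is finite and has distinct roots; we identify it with its abstraction.

We have $A\preceq B$ iff there is a root-preserving morphism from $A$ to $B$. We have $A^i=A^j$ iff there is an isomorphism from $A|\bar q_i$ to $A|\bar q_j$ that takes $\bar q_i$ to $\bar q_j$. Concatenation is disjoint union. The **unification in context** $(A,i)\sqcup C$ is the least $B\succeq A$ with $B^i\succeq C$. It fails if there is no such $B$, and it is finite if its operands are.

### 2.2 Systems and Their Solutions

**Definition 2.1 (Systems)** *A **system** $\Sigma=(A,E)$ consists of a concatenation $A$ of $k$ MRSs, called **blocks**, and a finite list $E$ of pairs of indices of $A$, called **equations**. Its **shape** is the multigraph whose vertices are the blocks and in which each equation $(i,j)$ is an edge between the blocks of $i$ and $j$. Loops are allowed. We require the shape to be connected. Its **rank** is $|E|-k+1$, the number of its independent cycles.*

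**Definition 2.2 (Solutions)** *A **solution** of $\Sigma$ is an AMRS $B\succeq A$ such that $B^i=B^j$ for every $(i,j)\in E$. It is **concrete** if it is an MRS. The **blocks of** $B$ are the sub-structures induced by the indices of the blocks of $A$.*

**Definition 2.3 (Computation)** *The **exchange** along $(i,j)$ takes an AMRS $B$ to $\big((B,i)\sqcup B^j,\ j\big)\sqcup B^i$. The **computation** of $\Sigma$ starts with $A_0=A$, and obtains $A_{t+1}$ from $A_t$ by an exchange along each equation in turn. It **terminates** if a unification fails or $A_{t+1}=A_t$ for some $t$.*

The two unifications in the derivation step of [20] are an exchange in a system with two blocks and one equation.

**Lemma 2.4** *$\Sigma$ has a solution iff no unification in its computation fails. In that case it has a least solution $A_\infty$, and the computation terminates iff $A_\infty$ is finite.*

**Proof:** If $B$ is a solution then, by induction, every unification succeeds and has a result $\preceq B$. Conversely, suppose that none fails. Let $A_\infty$ have all the paths and reentrancies of the $A_t$, and give each path its eventual type. For $(i,j)\in E$ we have $A_t^i\preceq A_{t+1}^j$ and $A_t^j\preceq A_{t+1}^i$. Hence $A_\infty$ is a solution, and it is the least one.

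If $A_t=A_{t+1}$ then $A_\infty=A_t$ is finite. If $A_\infty$ is finite, choose an indexed path to each of its nodes. Its types, arcs and roots are expressed by finitely many facts about these paths. All of them hold in some $A_t$, and then $A_\infty\preceq A_t$. ∎

**Definition 2.5 (Problems)** *We consider four questions about a given system.*

- TERMINATION: *does its computation terminate?*
- REENTRANCY: *does it have a least solution in which two given indexed paths are reentrant?*
- SOLVABILITY: *does it have a concrete solution?*
- ACYCLIC SOLVABILITY: *does it have an acyclic concrete solution?*

## 3 The Least Solution

Each equation provides an isomorphism between two parts of a solution. We first extend these partial maps to automorphisms, using the globalization of partial actions ([11]). We then run ordinary unification while recording which automorphism relates any two merged nodes. The resulting structure is a form of the voltage-graph construction ([9]). Integer labels are used in a similar way for one semi-unification inequality in [15].

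### 3.1 Models

Fix a system $\Sigma=(A,E)$ and a spanning tree $T\subseteq E$ of its shape. Let $F$ be the free group on $E\setminus T$. Every equation $e$ denotes an element of $F$, which is $1$ if $e\in T$.

**Definition 3.1 (Models)** *A **model** of $\Sigma$ is a graph $X$, on which $F$ acts by automorphisms, together with a morphism $\mu:A\to X$ such that $\mu(\bar q_j)=e\,\mu(\bar q_i)$ for every equation $e=(i,j)$. For each block, the images of its roots generate an AMRS inside $X$. The concatenation of these AMRSs is $Sol(X,\mu)$.*

$Sol(X,\mu)$ is a solution, since $e$ restricts to an isomorphism from $X|\mu(\bar q_i)$ to $X|\mu(\bar q_j)$.

**Lemma 3.2** *For every solution $B$ there is a model such that $Sol(X,\mu)$ is the concatenation of the blocks of $B$. In particular $Sol(X,\mu)\preceq B$, with equality if there is only one block.*

**Proof:** Let $\hat F$ be the free group on all of $E$. For $e=(i,j)$ let $h_e:B|\bar q_i\to B|\bar q_j$ be the isomorphism given by $B^i=B^j$. For $v\in\hat F$ let $h_v$ be the composite of the partial maps $h_e^{\pm1}$ along the reduced word for $v$; the empty word gives the identity of $B$. Each $h_v$ is an isomorphism between sets of nodes that are closed under arcs. Also $h_{v^{-1}}=h_v^{-1}$, and $h_{uv}$ extends $h_u\circ h_v$. Therefore
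$$(w,q)\sim(w',q')\quad\text{iff}\quad h_{w'^{-1}w}(q)=q'$$
is an equivalence relation on pairs of an element of $\hat F$ and a node of $B$. Its classes form a graph $X$ with an action of $\hat F$:
$$\theta([w,q])=\theta(q),\qquad [w,q]\cdot f=[w,q\cdot f],\qquad u[w,q]=[uw,q].$$
The map $q\mapsto[1,q]$ is an isomorphism of $B$ onto a part of $X$ closed under arcs. Let $\nu:A\to X$ be its composite with the morphism $A\to B$. Then $e\,\nu(\bar q_i)=\nu(\bar q_j)$ for every $e=(i,j)$.

For an equation $e=(i,j)$, write $\sigma$ and $\sigma'$ for the blocks of $i$ and $j$. Since $T$ is a tree, we can choose $w_\sigma\in\hat F$ for every block so that $w_{\sigma'}ew_\sigma^{-1}=1$ for all $e\in T$. Let $\mu=w_\sigma\nu$ on the block $\sigma$, and let each generator $e$ of $F$ act as $w_{\sigma'}ew_\sigma^{-1}$. This is a model. Each block has only been moved by an automorphism, so $Sol(X,\mu)$ is as required. ∎

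### 3.2 Labeled Unification

**Definition 3.3 (Token unification)** *Partition the nodes of $A$ into singletons, and give each node $q$ the label $\lambda(q)=1\in F$. As long as possible, choose nodes $p',q'$ in different classes such that either*

- *$p'=\bar q_i$ and $q'=\bar q_j$ for an equation $e=(i,j)$, in which case let $w=e$; or*
- *$p'=p\cdot f$ and $q'=q\cdot f$ for some $p,q$ in one class, in which case let $w=\lambda(q)\lambda(p)^{-1}$.*

*Multiply all labels in the class of $q'$ on the right by $\lambda(q')^{-1}w\lambda(p')$, and merge the two classes.*

*At the end, give each class the least upper bound of the types of its members. Token unification **fails** if some class gets the type $\top$. Otherwise the classes $[q]$, with the arcs and roots inherited from $A$, form an AMRS $U$.*

Apart from the labels this is the usual unification algorithm: $U$ is what results if every equation is read as a reentrancy.

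**Lemma 3.4** *In every model, the node $x_{[q]}=\lambda(q)^{-1}\mu(q)$ depends only on the class $[q]$.*

**Proof:** By induction on the merges. Multiplying the labels of a class on the right by a constant preserves the claim for that class. In both cases of the definition $\mu(q')=w\mu(p')$; in the second case this follows from $\mu(q)=w\mu(p)$. After relabeling $\lambda(q')=w\lambda(p')$, so $\lambda(q')^{-1}\mu(q')=\lambda(p')^{-1}\mu(p')$. ∎

**Definition 3.5 (Lifts)** *For each arc from $s$ to $s\cdot f$ in $U$, choose $p\in s$ such that $p\cdot f$ is defined, and let the **weight** of the arc be $\omega(s,f)=\lambda(p)^{-1}\lambda(p\cdot f)$. The **defects** at a node $t$ of $U$ are the elements*

- *$\omega([p],f)^{-1}\lambda(p)^{-1}\lambda(p\cdot f)$, for all arcs of $A$ with $p\cdot f\in t$;*
- *$\lambda(\bar q_j)^{-1}e\,\lambda(\bar q_i)$, for all equations $e=(i,j)$ with $\bar q_i\in t$.*

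*A family of subgroups $H_s\le F$ is **admissible** if each $H_s$ contains the defects at $s$, and $\omega(s,f)^{-1}H_s\,\omega(s,f)\subseteq H_{s\cdot f}$ for every arc. Its **lift** has the nodes $(s,wH_s)$, of type $\theta(s)$, and the arcs*
$$(s,wH_s)\cdot f=(s\cdot f,\ w\,\omega(s,f)H_{s\cdot f}).$$
*$F$ acts by left multiplication, and $\mu_0(q)=([q],\lambda(q)H_{[q]})$. The lift of the least admissible family is denoted by $L$.*

Every lift is a model. The inclusions make the arcs well defined, the defects of the first kind make $\mu_0$ a morphism, and those of the second kind give $\mu_0(\bar q_j)=e\,\mu_0(\bar q_i)$.

**Theorem 3.6 (Structure)** *$\Sigma$ has a solution iff token unification succeeds. In that case $A_\infty=Sol(L,\mu_0)$. In particular, $A_\infty$ and $U$ have the same indexed paths, with the same types.*

**Proof:** If token unification succeeds then $Sol(L,\mu_0)$ is a solution. Now let $B$ be any solution, and take a model with $Sol(X,\mu)\preceq B$. By lemma 3.4, $\theta(q)\sqsubseteq\theta(\mu(q))=\theta(x_s)\neq\top$ for all $q$ in a class $s$. Hence token unification succeeds, and $\theta(s)\sqsubseteq\theta(x_s)$.

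For every arc of $A$ the same lemma gives
$$x_{[p]}\cdot f=\lambda(p)^{-1}\lambda(p\cdot f)\,x_{[p\cdot f]}.$$
Thus $x_s\cdot f=\omega(s,f)x_{s\cdot f}$, and the defects of the first kind at $t$ fix $x_t$. So do those of the second kind, since $\mu(\bar q_j)=e\,\mu(\bar q_i)$. An automorphism that fixes $x_s$ also fixes $x_s\cdot f$. Therefore the stabilizers of the nodes $x_s$ form an admissible family, and so contain the least one.

It follows that $(s,wH_s)\mapsto wx_s$ is a well-defined morphism $L\to X$, and it takes $\mu_0(q)$ to $\mu(q)$. Hence $Sol(L,\mu_0)\preceq Sol(X,\mu)\preceq B$. ∎

**Corollary 3.7** *If a solvable system has rank $0$, its least solution is the concatenation of the blocks of $U$.*

Indeed, $F$ is then trivial and $L=U$. This is why the two kinds of identity need not be distinguished along a parse tree.

### 3.3 Algorithms

**Lemma 3.8** *$\Sigma$ has an acyclic concrete solution iff token unification succeeds, $U$ is acyclic, and the roots of $A_\infty$ are distinct.*

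**Proof:** An AMRS is finite and acyclic iff it has finitely many indexed paths. This property and the distinctness of the roots both pass from any solution to $A_\infty$. Finally, $A_\infty$ has the same paths as $U$. ∎

**Theorem 3.9 (One cycle)** *For systems of rank at most $1$, all four problems are decidable in polynomial time.*

**Proof:** If token unification fails, all the answers are known, so assume that it succeeds. For rank $0$ the least solution is given explicitly by corollary 3.7.

For rank $1$ write $F=\mathbb Z$ additively. If the labels have absolute value at most $b$ before a merge, they have absolute value at most $5b+1$ after it. So labels, weights and defects have linearly many bits. The least admissible family is $H_s=m_s\mathbb Z$, where $m_s$ is the greatest common divisor of the defects at $s$ and at all nodes from which $s$ is reachable. Here $m_s=0$ if there is no nonzero such defect. These numbers are computable in polynomial time.

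REENTRANCY. Paths that start in different blocks are not reentrant in $A_\infty$. For paths that start in one block, follow both in $U$, adding the weights to the labels of their roots. They are reentrant iff they end at the same node $s$ and the sums agree modulo $m_s$. By lemma 3.8 this also decides ACYCLIC SOLVABILITY.

TERMINATION. We claim that $A_\infty$ is finite iff every directed cycle of $U$ through nodes with $m_s=0$ has weight $0$. A cycle of nonzero weight yields infinitely many reachable nodes of $L$. Suppose there is none. A path to a node with $m_s=0$ passes only through such nodes, so its cycles can be deleted without changing its weight. Hence finitely many nodes above $s$ are reachable. Above any other node $s$ there are only $m_s$ nodes. This proves the claim. To test the condition in a strongly connected component, assign potentials along a spanning tree and check that each weight is the difference of the potentials at its ends.

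SOLVABILITY. It is necessary that the roots of $A_\infty$ be distinct, and we show that it is sufficient. Choose a positive common multiple of the nonzero $m_s$ that exceeds $2\max_q|\lambda(q)|$, and replace every zero $m_s$ by it. The family remains admissible, and its lift is a finite model. Roots with distinct images in $L$ still have distinct images. The solution given by this model is concrete. ∎

**Theorem 3.10** *For systems of arbitrary rank,* ACYCLIC SOLVABILITY *is in EXPTIME.*

**Proof:** Check that $U$ exists and is acyclic. It then has $P=2^{O(n)}$ indexed paths, where $n$ is the size of $\Sigma$, and every $A_t$ has at most $P$ of them. A step that changes $A_t$ adds a path, adds a reentrant pair, or raises the type of a path. So $A_\infty$ is reached in $O(P^2)$ steps, each taking time polynomial in $P$ and $n$. Apply lemma 3.8. ∎

## 4 Systems with Two Cycles

In this section FEATS contains two features $f$ and $g$. Nodes have type $\bot$ unless stated otherwise. A **list** $\langle p_1,\ldots,p_m\rangle$ consists of new nodes $s_0,\ldots,s_m$, its **spine**, with $s_{l-1}\cdot f=p_l$ and $s_{l-1}\cdot g=s_l$. We refer to the list by its first node $s_0$.

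### 4.1 Diagrams

We first show that two equations can prescribe finitely many values of any finite number of automorphisms.

**Definition 4.1 (Diagrams)** *A **diagram** over a finite alphabet $\Lambda$ is a finite graph $D$, with two distinct marked nodes $o,o'$ and finitely many **links** $(p,w,q)$, where $p,q$ are nodes and $w$ is a word over $\Lambda^{\pm1}$.*

*A **realization** of $D$ is a graph $X$, on which the free group on $\Lambda$ acts by automorphisms, together with a morphism $\mu:D\to X$ such that $\mu(q)=w\,\mu(p)$ for every link. It is **separating** if $\mu(o)\ne\mu(o')$.*

*The **core** of a graph equipped with a morphism from $D$ is the part reachable from the image of $D$, together with that morphism.*

**Lemma 4.2 (Compilation)** *From a diagram $D$ one can compute in polynomial time an MRS $M\supseteq D$ of length $6$, whose fourth and fifth roots are $o,o'$ and whose sixth root reaches all nodes, such that the one-block system $\Sigma_D=(M,\{(1,2),(1,3)\})$ has the following properties.*

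*(a) The core of every solution is the core of a realization.*

*(b) The core of every realization is the core of a solution. This solution is finite if the core is finite, is acyclic if the core is acyclic, and has distinct roots if the realization is separating.*

*(c) $\Sigma_D$ has a least solution, which is finite iff its core is finite.*

**Proof:** First we reduce the alphabet $\{x_0,\ldots,x_{k-1}\}$ to $\{h_1,h_2\}$, replacing $x_l$ by $h_2^{-l}h_1h_2^l$ in all links. A realization of the new diagram is a realization of the old one, with $x_l$ acting as this word. Conversely, from a realization $X$ of the old diagram form $X\times\mathbb Z/k$, a union of $k$ disjoint copies, and put
$$h_1(y,l)=(x_ly,\ l),\qquad h_2(y,l)=(y,\ l+1).$$
Mapping $D$ into copy $0$ realizes the new diagram. So the two diagrams have the same cores.

Next, split each link into links labeled $h_1$ or $h_2$, using new isolated nodes. An inverse letter reverses a link, and the empty word is treated as $h_1^{-1}h_1$. For each resulting link, add a link with the other letter from the same source to a new isolated node. Call the result $D^+$. Its links come in pairs $(p_l,h_1,p'_l)$ and $(p_l,h_2,p''_l)$, for $1\le l\le m$. A realization of the two-letter diagram extends uniquely to $D^+$, sending each new node into the orbit of the image of an old one. Hence the core of the extension is finite, or acyclic, whenever the original core is.

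Let $M$ consist of $D^+$, the lists
$$\ell_1=\langle p_1,\ldots,p_m\rangle,\qquad \ell_2=\langle p'_1,\ldots,p'_m\rangle,\qquad \ell_3=\langle p''_1,\ldots,p''_m\rangle,$$
and a list $\ell_*$ whose members are $\ell_1,\ell_2,\ell_3$ and all nodes of $D^+$. Its roots are $\ell_1,\ell_2,\ell_3,o,o',\ell_*$. Name the two equations $h_1$ and $h_2$.

(a) By lemma 3.2, every solution is $Sol(X,\mu)$ for some model. From $h_1\mu(\ell_1)=\mu(\ell_2)$ we get $h_1\mu(p_l)=\mu(p'_l)$ by following the path $g^{l-1}f$. The same holds for $h_2$. So the model realizes $D^+$.

(b) Extend the realization to $D^+$, take its core, and attach four new spines as in $M$; call the result $B$. The automorphism $h_1$, together with the map from the spine of $\ell_1$ to that of $\ell_2$, gives $B^1=B^2$. In the same way $B^1=B^3$. The spines are finite and lie on no cycle, and the four list roots are distinct new nodes. The stated properties follow.

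(c) All types in $M$ are $\bot$, so the least solution exists. By (a) a realization exists, and the solution built from it in (b) has no arcs leaving the four spines other than those of $M$. The same then holds in the least solution. Each of its nodes is therefore the image of a spine node or is reachable from the image of $D^+$. By the proof of (a), the latter nodes form the core of a realization of $D^+$, which is finite if the core with respect to $D$ is. ∎

**Lemma 4.3 (Shapes)** *Let $N$ be a fixed connected multigraph of rank at least $2$. From $\Sigma_D$ one can compute in polynomial time a system of shape $N$ whose least solution is a concatenation of copies of that of $\Sigma_D$. It has a concrete solution, or an acyclic concrete solution, iff $\Sigma_D$ does.*

**Proof:** Put a copy of $M$ at each vertex, and choose two edges outside a spanning tree. The first edge equates element $1$ at one end with element $2$ at the other. The second equates element $1$ with element $3$. Every other edge equates the sixth elements at its ends.

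In a solution all the sixth elements are equal. Each root of $M$ is reached from the sixth by a fixed path, so all the blocks are the same AMRS. The two chosen edges say that this AMRS solves $\Sigma_D$. Conversely, a concatenation of copies of a solution of $\Sigma_D$ solves the new system. ∎

### 4.2 Undecidability

The undecidability result of [7] rests on a word problem for finite semigroups. Equations yield invertible maps, so we use groups instead. We rely on three published theorems.

- There is a finitely presented group whose word problem is undecidable ([14, 3]).
- It is undecidable whether a finite presentation defines a finite group ([1, 17]).
- There is a finitely presented group for which the set of words that are nontrivial in some finite quotient is not recursive ([18], in the form of [4, Theorem 2.1]).

Let $G=\langle\Lambda\mid R\rangle$ be a finite presentation, and let $y_1,\ldots,y_k$ be the letters of $\Lambda$ and their inverses. The diagram $D(G)$ consists of a list $o=\langle o_1,\ldots,o_k\rangle$ of new nodes and an isolated node $o'$. Its links are $(o,y_l,o_l)$ for each $l$ and $(o,r,o)$ for each $r\in R$. The diagram $D(G,w)$ has the additional link $(o,w,o')$. Let $\alpha_{y_l}=g^{l-1}f$, and extend this to a path $\alpha_v$ for every word $v$ by concatenation.

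**Lemma 4.4** *(a) In every realization of $D(G)$ we have $\mu(o)\cdot\alpha_v=v\,\mu(o)$, and the stabilizer of $\mu(o)$ is a normal subgroup containing $R$.*

*(b) Every quotient $\varphi:G\to K$ gives a realization $X_K$ of $D(G,w)$ with $(k+1)|K|$ nodes, which is separating iff $\varphi(w)\neq1$.*

**Proof:** (a) The links give the identity for single letters. It extends to words because $(u\,\mu(o))\cdot\alpha_v=u(\mu(o)\cdot\alpha_v)$. If $u$ fixes $\mu(o)$, it fixes $\mu(o)\cdot\alpha_v=v\,\mu(o)$, so $v^{-1}uv$ fixes $\mu(o)$. The relators fix $\mu(o)$ by their links.

(b) Take the nodes $K\times\{0,\ldots,k\}$, with
$$(\kappa,l-1)\cdot g=(\kappa,l),\qquad(\kappa,l-1)\cdot f=(\kappa\,\varphi(y_l),0)\qquad(1\le l\le k).$$
Words act by left multiplication on the first component. Map the spine of $o$ to $\{1\}\times\{0,\ldots,k\}$, each $o_l$ to $(\varphi(y_l),0)$, and $o'$ to $(\varphi(w),0)$. ∎

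**Theorem 4.5** *If there are at least two features, then for every connected shape of rank at least $2$ the problems* REENTRANCY, SOLVABILITY *and* TERMINATION *are undecidable.*

**Proof:** By lemma 4.3 it suffices to consider $\Sigma_D$ for $D=D(G,w)$. We use lemmas 4.2 and 4.4 throughout.

REENTRANCY. If $w=1$ in $G$ then no realization is separating, so the fourth and fifth roots coincide in the least solution. Otherwise $X_G$ is separating, so they are distinct in some solution, and hence in the least one.

SOLVABILITY. If $w$ is nontrivial in a finite quotient $K$, then $X_K$ gives a concrete solution. Conversely, a concrete solution gives a separating realization with a finite core. The orbit of $\mu(o)$ lies in that core. So the stabilizer of $\mu(o)$ is a normal subgroup of finite index that contains $R$ but not $w$.

TERMINATION. Let $(X,\mu)$ be a realization whose core is that of the least solution. Comparing with the solution built from $X_G$, we get a morphism from this core to $X_G$ that takes $\mu(o)\cdot\alpha_v$ to $(v,0)$. If $G$ is infinite, the core is therefore infinite.

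Suppose $G$ is finite. The whole core is reachable from $\mu(o)$. Every path from $\mu(o)$ is also a path from $(1,0)$ in $X_G$, so it has the form $\alpha_vg^l$ with $l\le k$. The nodes $\mu(o)\cdot\alpha_v$ form an orbit of size at most $|G|$, so the core is finite. Hence the computation terminates iff $G$ is finite. ∎

The second part depends on the roots of an MRS being distinct. Without that requirement, $U$ is a finite solution whenever any solution exists.

### 4.3 Acyclic Structures

In an acyclic structure a relator cannot be propagated indefinitely, but it can be imposed at exponentially many nodes. We use this to evaluate a Horn program of exponential size. The argument is a succinct counterpart of the P-completeness of subgroup membership in free groups ([2]).

A **cube** is a subset of $\{0,1\}^m$ given by fixing some of the bits. Vectors are added modulo $2$. A **cube program** consists of cubes called **facts**, and of **clauses** $(C,u,v)$, where $C$ is a cube and $u,v$ are vectors. It defines the least set $W$ that contains the facts and is closed under the clauses: if $\beta\in C$ and $\beta+u,\beta+v\in W$, then $\beta\in W$.

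**Lemma 4.6** *It is EXPTIME-hard to decide whether $0\in W$.*

**Proof:** EXPTIME equals alternating polynomial space ([6]). Take an alternating machine with two moves from every non-halting configuration, working on a circular tape of polynomial length. Encode a configuration with one bit for each pair of a cell and a symbol, and one for each pair of a head position and a state.

A head position, a state and a scanned symbol determine a cube $C$. On the encodings in $C$, the two moves add fixed vectors $u$ and $v$. A universal state contributes the clause $(C,u,v)$, an existential state contributes $(C,u,u)$ and $(C,v,v)$, and an accepting state contributes the fact $C$. A clause that applies to an encoding has encodings of its successors as premises. So an encoding is in $W$ iff the machine accepts from it. Finally, translate all cubes by the encoding of the initial configuration. ∎

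**Theorem 4.7** *If there are at least two features, then for every connected shape of rank at least $2$,* ACYCLIC SOLVABILITY *is EXPTIME-complete.*

**Proof:** The upper bound is theorem 3.10. Given a cube program, we construct a diagram that has no separating realization if $0\in W$, and a finite acyclic separating realization if $0\notin W$. Since EXPTIME is closed under complement, lemmas 4.2, 4.3 and 4.6 then give the lower bound.

*The diagram.* The letters are $t_1,\ldots,t_m$, $z$, and four letters $a,b,c,d$ for each clause. Write $t^\beta=t_1^{\beta_1}\cdots t_m^{\beta_m}$. Start with nodes $o,o'$ and the link $(o,z,o')$.

To *impose $w=w'$ on a cube $C$* means the following. Add new nodes $s_1,\ldots,s_m$, each with two new successors $s_k\cdot f$ and $s_k\cdot g$, and let $s_{m+1}=o$. If $\{\gamma,\gamma'\}$ is the set of values of the $k$-th bit in $C$, possibly with $\gamma=\gamma'$, add the links $(s_{k+1},t_k^{\gamma},s_k\cdot f)$ and $(s_{k+1},t_k^{\gamma'},s_k\cdot g)$. Finally add the link $(s_1,w'^{-1}w,s_1)$.

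We impose:

1. $t_kt_k=1$ and $t_kt_l=t_lt_k$ on $\{0,1\}^m$, for all $k,l$;
2. $z=1$ on every fact;
3. for every clause $(C,u,v)$, with its own four letters, the following on $C$:
$$a\,z\,t^u=b\,t^v,\qquad c\,a\,t^u=b\,z\,t^v,\qquad d=a\,t^u,\qquad d\,z=c\,b\,z\,t^v.$$

The diagram has polynomial size.

*The case $0\in W$.* Take any realization, and write $[\beta]=t^\beta\mu(o)$. If $w=w'$ is imposed on $C$, the nodes $\mu(s_1)\cdot\pi$ with $\pi\in\{f,g\}^m$ are exactly the nodes $[\beta]$ with $\beta\in C$. Since $w'^{-1}w$ fixes $\mu(s_1)$, it fixes all of them. So $w[\beta]=w'[\beta]$ for $\beta\in C$.

In the expression $t_kt_1^{\beta_1}\cdots t_m^{\beta_m}\mu(o)$ we can move $t_k$ to its place, and cancel it if $\beta_k=1$. Each step uses (1) at a node of the form $[\beta']$. Hence $t^u[\beta]=[\beta+u]$ for all $u,\beta$.

We show by induction that $z$ fixes $[\beta]$ for all $\beta\in W$. For the facts this is (2). Let $(C,u,v)$ be a clause, let $\beta\in C$, and suppose that $z$ fixes $[\beta+u]$ and $[\beta+v]$. Put $P=a[\beta+u]$. The four identities in (3) give, in order,
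$$b[\beta+v]=P,\qquad cP=P,\qquad d[\beta]=P,\qquad dz[\beta]=cP=P.$$
As $d$ is injective, $z[\beta]=[\beta]$. For $\beta=0$ this says that $\mu(o')=\mu(o)$.

*The case $0\notin W$.* We build a finite set $Y$ on which the letters act. It contains every vector $\beta$ and a point $\beta^*$, where $\beta^*=\beta$ if $\beta\in W$ and $\beta^*$ is new otherwise. Let $t_k$ flip the $k$-th bit of each vector, and let $z\beta=\beta^*$.

For each clause $(C,u,v)$ and each $\beta\in C$, add four new points $P_0,P_1,P_2,P_3$. Identify $P_0$ with $P_1$ if $\beta+u\in W$, $P_1$ with $P_2$ if $\beta+v\in W$, and $P_0$ with $P_3$ if $\beta\in W$. Define
$$\begin{aligned}
a&:\ \beta+u\mapsto P_0,\quad(\beta+u)^*\mapsto P_1, &\qquad c&:\ P_0\mapsto P_2,\quad P_2\mapsto P_3,\\
b&:\ \beta+v\mapsto P_1,\quad(\beta+v)^*\mapsto P_2, &\qquad d&:\ \beta\mapsto P_0,\quad\beta^*\mapsto P_3.
\end{aligned}$$
The possible identifications form the path $P_3,P_0,P_1,P_2$, so none is implied by the others. Thus $a$, $b$ and $d$ are well defined and injective on these points. For $c$ we need that $P_0=P_2$ iff $P_2=P_3$. The first says that both premises are in $W$, and the second that both premises and $\beta$ are in $W$. These are equivalent because $W$ is closed under the clause.

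For a fixed letter, different $\beta\in C$ give disjoint domains and disjoint ranges. So every letter is a partial injection of $Y$; extend it to a permutation. Identities (1) and (2) clearly hold at the vectors of their cubes. At $\beta\in C$, both sides of the four identities in (3) evaluate to $P_1,P_2,P_0,P_3$ respectively.

Let $X$ be the graph of all complete binary trees of depth at most $m$ with leaves labeled by $Y$, where $f$ and $g$ lead to the two subtrees. It is finite and acyclic, and the letters act on it by relabeling leaves. Put $\mu(o)=0$ and $\mu(o')=0^*$. For each imposed identity $w=w'$, define $\mu(s_m),\ldots,\mu(s_1)$ in turn as the links prescribe. The leaves of $\mu(s_1)$ are vectors of the cube, so $w'^{-1}w$ fixes $\mu(s_1)$. This is a realization, and it is separating because $0^*\ne0$. ∎

The lower bound also holds for first-order terms.

**Corollary 4.8** *Given three terms over one binary function symbol, and two variables, it is EXPTIME-hard to decide whether every substitution that makes the three terms variants gives the two variables the same value.*

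**Proof:** Compile the diagram above, and read $\ell_1,\ell_2,\ell_3$ as terms whose variables are the nodes without arcs. Each node of $D^+$ is a variable or a pair of variables, so these terms have polynomial size. The two variables are $o$ and $o'$.

A substitution that makes the terms variants, together with two permutations of variables that witness this, realizes $D^+$ in the graph of all terms. If $0\in W$ it therefore identifies $o$ and $o'$. If $0\notin W$, the realization $X\times\mathbb Z/k$ of lemma 4.2 consists of terms over the variables $Y\times\mathbb Z/k$, which $h_1$ and $h_2$ permute. Sending the last nodes of the three spines to one further variable gives a substitution that makes the terms variants and separates $o$ from $o'$. ∎

### 4.4 Parsing

**Definition 4.9 (Grammars with equations)** *In a **grammar with equations**, each rule is an MRS together with a list of equations between its elements. A parse tree determines a system. Its blocks are the start symbol, a copy of the rule at each inner vertex, and the category of the word at each leaf. Its equations are those of the rules, those between each body element and the head or category of the corresponding child, and one between the start symbol and the topmost head or category. A string is in the **language** if the system of one of its parse trees has a concrete solution.*

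If every body has at least two elements, parse trees have linear size. If, in addition, the rules of each parse tree carry at most one equation in total, the language is in NP by theorem 3.9.

**Theorem 4.10** *There is a grammar with equations whose language is not recursive, and which has two rules, each with a body of at least two elements. One rule carries the equations $(1,2)$ and $(1,3)$, and the other carries none.*

**Proof:** Let $G$ be the group of [18], and compile $D(G)$ to $M$. Use three pairwise inconsistent types **blank**, **word** and **sent**. All nodes of $M$, and all nodes whose type is not shown below, now have type **blank**. Write $[p,q]$ for a new node of type **word** with $f$-value $p$ and $g$-value $q$.

The start symbol is a single node of type **sent**. The category of the word $\#$ is a single node. The category of the word $y_l$ is $[p,\ p\cdot\alpha_{y_l}]$. The rules are
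$$[p,q],\ [q,r]\ \Rightarrow\ [p,r]\qquad\text{and}\qquad \ell_1,\ \ell_2,\ \ell_3,\ o,\ o',\ \ell_*,\ [o,o']\ \Rightarrow\ \mathbf{sent},$$
and the second carries the equations. We claim that, for nonempty $w$, the string $\#^6w$ is in the language iff $w$ is nontrivial in a finite quotient of $G$.

Suppose the system of a parse tree has a concrete solution. The types force the second rule at the top, with six leaves $\#$ and a binary tree over $w$ below it. By induction, the paths $g$ and $f\alpha_v$ are reentrant in the head or category of a subtree that spans a factor $v$ of $w$. Hence $o'=o\cdot\alpha_w$ in the top rule. The first six elements of that rule form a concrete solution of $\Sigma_{D(G)}$. As in theorem 4.5, we obtain a normal subgroup of finite index that contains $R$ but not $w$.

Conversely, let $\varphi:G\to K$ be a finite quotient with $\varphi(w)\ne1$. Give all nodes of $X_K$ the type **blank**, and write $\hat v=(\varphi(v),0)$. For a leaf $y_l$ take $[\hat 1,\hat y_l]$, and for a vertex whose children span $u$ and $v$ take
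$$[\hat1,\hat u],\ [\hat u,\widehat{uv}]\ \Rightarrow\ [\hat1,\widehat{uv}],$$
each over its own copy of $X_K$. Left multiplication by $\varphi(u)$ shows that $[\hat u,\widehat{uv}]$ is a variant of $[\hat1,\hat v]$. For the top rule take the solution of lemma 4.2(b), with spines of type **blank** and $o'$ mapped to $\hat w$, and add its last two roots. For the leaves $\#$ and the start symbol take copies of the elements they are equated with. The concatenation of these MRSs is a concrete solution. ∎

## A Examples

All three systems below have one block, and all their types are $\bot$.

**An infinite least solution.** Let $A$ have two nodes, the roots $q$ and $q\cdot f$, and take the equation $(1,2)$. Then $U$ is a single loop of weight $1$, with no nonzero defect. The least solution is an infinite $f$-chain, so the computation does not terminate. An $f$-cycle of length $2$ is a concrete solution, and no concrete solution is acyclic.

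**An exponential least solution.** Take the roots $p_0,q_0$, the equation $(1,2)$, and for $0\le k<m$ the arcs
$$p_k\cdot f=p_{k+1},\qquad p_k\cdot g=q_k\cdot f=r_{k+1},\qquad q_k\cdot g=q_{k+1}.$$
$U$ has one node at each level $k$. We can take $\lambda(p_k)=0$ and $\lambda(q_k)=\lambda(r_{k+1})=2^k$. The arcs leaving level $k$ then have weights $0$ and $2^k$, and all defects vanish. The least solution is acyclic and has $2^k+1$ nodes at level $k$, whereas $A$ has $3m+2$ nodes in all. The algorithm of theorem 3.9 answers questions about it without constructing it.

**A finite group.** Let $A$ be the most general structure in which the paths $ff$, $ggg$ and $(fg)^5$ lead from a node $q$ back to $q$. It has 12 nodes. Take the roots $q$, $q\cdot f$, $q\cdot g$ and the equations $(1,2)$ and $(1,3)$. Token unification collapses $A$ to one node. The equations, in contrast, only force every node to look like $q$, so that the three paths are loops everywhere. The least solution is the Cayley graph of $\langle f,g\mid f^2,g^3,(fg)^5\rangle$, the alternating group on five letters, and has 60 nodes. Here repeated unification in context performs a coset enumeration ([19]).
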